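# Coresets for 1-Center under Earth Mover's Distance in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-preserving coreset for 1-center is a subset of the input whose optimal radius is within factor $1+\epsilon$ of that of the whole input. Carmel, Guo, Jiang and Krauthgamer proved that $\ell_1$ has such coresets of dimension-independent size. We study the question for Earth Mover's Distance (EMD) between distributions on an $n$-point ground metric.

For arbitrary ground metrics, the optimal size grows like $\log n$. We show that for ground metrics of bounded doubling dimension, including planar grids, size $O(\epsilon^{-2}\log\log n)$ suffices, up to an additive term that depends only on $\epsilon$ and the dimension. This is optimal for the class of doubling metrics: for $\epsilon<1/40$ and large $n$, some ground metrics of doubling dimension at most 8 require size $\Omega(\epsilon^{-2}\log\log n)$.

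The lower bound comes from an embedding theorem. EMD over every finite metric embeds, with distortion arbitrarily close to 1, into EMD over a metric of doubling dimension at most 8. Consequently, the Wasserstein-1 space over a single compact doubling space contains every finite metric almost isometrically. This settles the analogue for doubling spaces of a question that Bourgain asked about the plane.

**Keywords and phrases** clustering, minimum enclosing ball, coresets, Earth Mover's Distance, doubling dimension, metric embeddings

## 1 Introduction

The 1-center problem asks for a smallest ball that contains a given dataset. Its radius measures how much the data points disagree, and a basic question is how many of them are needed to witness this disagreement. In Euclidean space, $\lceil 1/\epsilon\rceil$ points witness the radius up to factor $1+\epsilon$ [5]. In a general normed space, the number can be linear in the dimension, and Brandenberg and König [9] asked which polytopes, used as balls, allow a dimension-independent bound. Carmel, Guo, Jiang and Krauthgamer [11] showed that the $\ell_1$ ball does, and proposed coresets as a common approach to 1-center in metrics related to $\ell_1$.

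We study Earth Mover's Distance, a standard way to compare histograms, images and point clouds. When the ground metric is a tree, the norm that defines EMD is an $\ell_1$ norm. For other ground metrics it is a quotient of $\ell_1$. Over a planar grid, EMD embeds into $\ell_1$ with logarithmic distortion [13, 14], and constant distortion is impossible [22]. Embeddings into $\ell_1$ therefore cannot deliver accuracy $1+\epsilon$, even in the plane.

Does low dimension of the ground metric lead to small coresets? For doubling dimension we determine the answer: it makes coresets exponentially smaller, but does not make their size bounded.

### 1.1 Problem setup

Let $(X,\rho)$ be a finite metric space, and let $\mathcal P(X)$ be the set of probability distributions on it. Write $\delta_u$ for the unit mass at $u$, and $\langle f,\xi\rangle=\sum_u f(u)\xi(u)$. The *earthmover norm* is defined on the space $\mathcal F(X)$ of signed measures of total mass zero by
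$$\|\xi\|=\min\Big\{\sum_{u,v}c_{uv}\rho(u,v):\ \xi=\sum_{u,v}c_{uv}(\delta_u-\delta_v),\ c\ge 0\Big\}=\max_{f\ 1\text{-Lipschitz}}\langle f,\xi\rangle. \tag{1}$$
The second equality is Kantorovich–Rubinstein duality. The EMD, or Wasserstein-1 distance, between $p,q\in\mathcal P(X)$ is $\|p-q\|$.

An instance of 1-center is a finite set $P\subset\mathcal P(X)$, and its value is
$$\operatorname{opt}(P)=\min_{\nu\in\mathcal P(X)}\max_{p\in P}\|p-\nu\|.$$

▶ **Definition 1.1** (Value-Preserving Coreset [11]). *A value-preserving $\epsilon$-coreset of $P$ is a set $Q\subseteq P$ with $\operatorname{opt}(P)\le(1+\epsilon)\operatorname{opt}(Q)$.*

We call it an $\epsilon$-coreset for short. The space $X$ has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half the radius. Throughout, $d\ge1$, $n\ge 4$ and $0<\epsilon\le 1/2$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

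### 1.2 Our results

**Coreset size.** Our main theorem determines the worst-case size for doubling metrics, in both $n$ and $\epsilon$, once $n$ is large.

▶ **Theorem 1.2.** *Consider 1-center under EMD.*

(a) *If $X$ has at most $n$ points and doubling dimension at most $d$, then every instance has an $\epsilon$-coreset of size*
$$O(\epsilon^{-2}\log\log n)+\exp\big((2^d/\epsilon)^{O(d)}\big). \tag{2}$$

(b) *For every $\epsilon<1/40$ and $n\ge n_0(\epsilon)$, there is a metric with at most $n$ points and doubling dimension at most $8$, and an instance over it, whose $\epsilon$-coresets all have size $\Omega(\epsilon^{-2}\log\log n)$.*

Part (a) makes no assumption on the distributions or on the aspect ratio of $X$. The coreset can be sampled in polynomial time. For comparison, standard arguments give the following bound without the doubling assumption.

▶ **Proposition 1.3.** *For $\epsilon<1/40$ and $n\ge n_0(\epsilon)$, the worst-case size of an $\epsilon$-coreset over arbitrary metrics with at most $n$ points is $\Theta(\epsilon^{-2}\log n)$.*

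We prove the upper bounds in Sections 2 and 3. Following [11], we sample from an optimal dual solution and repair the sample into a feasible one. In $\ell_1$, dual solutions are sign vectors, which can be repaired one coordinate at a time. Here they are Lipschitz functions, whose values at different points constrain each other. Wherever the sample is unrepresentative, we replace each sampled function by a conditional expectation over all dual functions that look like it at a suitable scale. This replaces a union bound over $n^2$ pairs by one over about $\log n$ scales.

**Simulating arbitrary ground metrics.** One might expect the union bound over scales to be avoidable. The next theorem shows why it is not: with enough scales, a doubling metric can simulate any other metric.

▶ **Theorem 1.4.** *Let $Y$ be a metric on $N\ge2$ points with distances in $[1,A]$, and let $0<\delta<1$. There is a finite metric $X$ of doubling dimension at most $8$, with $\log|X|\le(NA/\delta)^{O(1)}$, and there are linear maps*
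$$\Phi:\mathcal F(Y)\to\mathcal F(X),\qquad \Pi:\mathcal F(X)\to\mathcal F(Y),$$
*both of norm at most $1+\delta$, such that $\Pi\Phi$ is the identity.*

We prove this in Section 4, and derive the lower bounds in Section 5. Each point of $Y$ becomes a long wire, and each pair of wires comes to the prescribed distance at some meeting place. Mass can then be transported as in $Y$, apart from the cost of travel along the wires. We superimpose $T$ copies of this arrangement at different scales. The costs of crossing between wires add up linearly in $T$, while the flows along the wires mostly cancel, and their cost grows only like $\sqrt T$.

▶ **Corollary 1.5.** *There is a compact metric space $X_\infty$ of doubling dimension at most $9$ such that, for every $\delta>0$, every finite metric embeds into $(\mathcal P(X_\infty),\mathrm{EMD})$ with distortion at most $1+\delta$.*

Bourgain [8] proved that the Wasserstein-1 space over $\ell_1$ contains all finite metrics with bounded distortion, and asked whether this fails over the plane; see [4] for a discussion. Corollary 1.5 shows that the doubling property cannot be the reason for such a failure. We do not resolve the planar question, and we do not know whether the $\log\log n$ term in (2) is needed in the plane.

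**Fixed-dimensional spaces.** Section 6 gives three further results. The first is a $\log\log n$ bound for distributions with $n$ atoms anywhere in $\mathbb R^d$. The second gives polynomial dependence on $1/\epsilon$ for the planar grid when signed centers are allowed. The third bounds the dimension of $\ell_\infty$ subspaces of the earthmover norm.

### 1.3 Related work

For 1-median in $\ell_1$, uniform sampling gives dimension-independent coresets with a guarantee stronger than value preservation [12]. Dimension-free Helly theorems for arbitrary convex sets are tied to nontrivial Rademacher type [15], which earthmover norms do not have uniformly. For Wasserstein barycenters [2], there are coresets based on sensitivity sampling [16], and convergence rates under regularity assumptions [10, 19]. These concern guarantees different from the worst-case relative error studied here.

The upper bound in Proposition 1.3 is the usual sampling argument for sparse strategies in zero-sum games [3, 21], and its lower bound uses a random game in the spirit of Klein and Young [17]. Modifying a function off a good set by Whitney extension is known as Lipschitz truncation [1]; for extension in doubling spaces see [20]. These methods lose a constant factor in the Lipschitz constant, which our conditional expectations avoid. Contracting short distances to eliminate the aspect ratio is a standard device [6]. Doubling spaces built by repeating a gadget at many scales go back to Laakso [18], and new coordinates for each scale are used in [7].

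## 2 Coresets by sampling the dual

In this section we reduce the construction of coresets to a statement about random Lipschitz functions. Write $f[u,v]=f(u)-f(v)$.

▶ **Definition 2.1.** *Let $f$ be a random $1$-Lipschitz function on $X$ with finitely many possible outcomes, let $h=\mathbb Ef$, and let $f_1,\dots,f_m$ be independent copies of $f$. A $\gamma$-repair is a tuple of functions $g_1,\dots,g_m$, determined by the sample, such that:*

- (R1) *$\frac1m\sum_jg_j=h$.*
- (R2) *Every $g_j$ is $(1+\gamma)$-Lipschitz.*
- (R3) *For all $j,u,v$, we have $\mathbb E\big[\,|g_j[u,v]-f_j[u,v]|\ \big|\ f_j\big]\le\gamma\rho(u,v)$.*

▶ **Lemma 2.2.** *Suppose that for every such $f$, samples of size $m$ have a $\gamma$-repair. Then every instance $P$ has a random subset $Q$ of size at most $m$ with*
$$\mathbb E\operatorname{opt}(Q)\ge\frac{1-\gamma}{1+\gamma}\operatorname{opt}(P).$$

**Proof.** Let $R=\operatorname{opt}(P)$, attained at a center $\mu$. By (1) and the minimax theorem, there is a finitely supported distribution on pairs $(p,f)$, with $p\in P$ and $f$ 1-Lipschitz, such that
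$$\mathbb E\langle f,p-\nu\rangle\ge R\qquad\text{for every center }\nu. \tag{3}$$
Draw $m$ independent pairs $(p_j,f_j)$, let $Q=\{p_1,\dots,p_m\}$, and take a repair. For every center $\nu$, properties (R2) and (R1), followed by (3), give
$$\begin{aligned}
\frac{1+\gamma}m\sum_j\|p_j-\nu\|&\ge\frac1m\sum_j\langle g_j,p_j-\mu\rangle+\langle h,\mu-\nu\rangle\\
&\ge R+\Big(\frac1m\sum_j\langle g_j,p_j-\mu\rangle-\mathbb E\langle f,p-\mu\rangle\Big).
\end{aligned}$$
The term in parentheses does not depend on $\nu$, and its expectation is $\frac1m\sum_j\mathbb E\langle g_j-f_j,p_j-\mu\rangle$. Condition on $(p_j,f_j)$, expand $p_j-\mu$ optimally as in (1), and apply (R3) to each pair $u,v$. This shows that the expectation is at least $-\gamma\,\mathbb E\|p-\mu\|\ge-\gamma R$. ◀

The distribution in (3) is obtained from a linear program of polynomial size, and the repair is needed only in the analysis. Since $\operatorname{opt}(Q)\le R$ always, Markov's inequality shows that $Q$ is an $\epsilon$-coreset with constant probability when $\gamma$ is a small multiple of $\epsilon$.

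▶ **Remark 2.3.** The proof also applies when the inputs are signed measures of mass one and the centers range over any nonempty closed convex set of such measures. It applies as well to 1-median, whose objective is the average distance. In that case minimax gives (3) with $p$ uniform in $P$, so $Q$ is a uniform sample, counted with multiplicity.

**Proof of the upper bound in Proposition 1.3.** Let $H=\frac1m\sum_jf_j-h$, where $m=O(\epsilon^{-2}\log(n/\epsilon))$. By Hoeffding's inequality and a union bound over pairs of points, $H$ is $\epsilon$-Lipschitz with probability at least $1-\epsilon$, even conditioned on one $f_j$. On this event set $g_j=f_j-H$, and otherwise set $g_j=h$. This is an $O(\epsilon)$-repair. ◀

## 3 Upper bound of $O(\log\log n)$ in doubling metrics

In this section we prove the following theorem. Together with Lemma 2.2, it implies Theorem 1.2(a).

▶ **Theorem 3.1.** *If $X$ has at most $n$ points and doubling dimension at most $d$, then samples whose size $m$ is at least the bound (2) have an $O(\epsilon)$-repair.*

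A *$t$-net* is a maximal set of points with pairwise distances at least $t$. We use two standard facts. Such a set has at most $(4s/t)^d$ points in a ball of radius $s\ge t$. Also, every subset of $X$ has doubling dimension at most $2d$.

### 3.1 Gluing local approximations

Assume for now that all nonzero distances lie in $[1,\Delta]$. A *scale* is a power of two in $[1,8\Delta]$.

Fix a nonempty set $G\subseteq X$, and let $r(z)=\rho(z,G)$. For each power of two $t\ge1$, take a $t/4$-net of $\{z:t\le r(z)<2t\}$. For a point $y$ in this net, put $t_y=t$, let $a_y$ be a nearest point of $G$, and define
$$\psi_y(z)=\max\{0,\,1-2\rho(y,z)/t_y\}.$$
For $z\notin G$ we have $\sum_y\psi_y(z)\ge1/2$, so we can normalize these weights to $\phi_y(z)=\psi_y(z)/\sum_{y'}\psi_{y'}(z)$. Observe that
$$\psi_y(z)>0\quad\Longrightarrow\quad t_y/2<r(z)\le\rho(a_y,z)<5t_y/2. \tag{4}$$
In particular, only $2^{O(d)}$ weights are nonzero at each point.

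Suppose we are given a function $u$ on $X$, and a function $u^{a,s}$ for every $a\in G$ and every scale $s$. Write $u_y=u^{a_y,8t_y}$, and define the *glued function*
$$\tilde u(z)=\begin{cases}u(z)&z\in G,\\ \sum_y\phi_y(z)u_y(z)&z\notin G.\end{cases}$$

▶ **Lemma 3.2.** *Suppose that on the ball $B(a,s)$, each $u^{a,s}$ is $K$-Lipschitz and differs from $u$ by at most $\eta s$. Then $\tilde u$ is $(K+2^{O(d)}\eta)$-Lipschitz.*

**Proof.** By (4), $|\tilde u(z)-u(z)|\le16\eta r(z)$ for all $z$. Fix distinct points $z,z'$ with $r(z)\ge r(z')$, and let $\lambda=\rho(z,z')$.

Suppose first that $\lambda\ge r(z)/2$. Take $a\in G$ nearest to $z$, and a scale $s\in[3\lambda,6\lambda)$. Both points lie in $B(a,s)$, so $|u[z,z']|\le(K+12\eta)\lambda$. Hence $|\tilde u[z,z']|\le(K+76\eta)\lambda$.

Now suppose that $\lambda<r(z)/2$, so $r(z')>r(z)/2>0$. If $y$ has positive weight at $z$ or at $z'$, then (4) gives $r(z)/5<t_y<2r(z)$, and both points lie in $B(a_y,8t_y)$. Since $\psi_y$ is $2/t_y$-Lipschitz,
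$$\sum_y|\phi_y[z,z']|\le2^{O(d)}\lambda/r(z).$$
The numbers $\phi_y[z,z']$ sum to zero, and therefore
$$\tilde u[z,z']=\sum_y\phi_y(z)\,u_y[z,z']+\sum_y\phi_y[z,z']\,\big(u_y(z')-u(z')\big).$$
In absolute value, the first sum is at most $K\lambda$ and the second is at most $2^{O(d)}\eta\lambda$. ◀

### 3.2 Repair for bounded aspect ratio

▶ **Lemma 3.3.** *Let $L=O(\log(2\Delta))$ be the number of scales. Samples have a $12\epsilon$-repair once*
$$m\ge O(\epsilon^{-2}\log L)+\exp\big((2^d/\epsilon)^{O(d)}\big).$$

**Proof.** Choose $\eta=\epsilon\,2^{-O(d)}$ so that the error term in Lemma 3.2 is at most $\epsilon$.

*Types.* For every $a\in X$ and scale $s$, fix an $\eta s/4$-net of $B(a,s)$. The *type* of a 1-Lipschitz function $f$ at $(a,s)$ is the list of values of $f-f(a)$ on this net, rounded down to multiples of $\eta s/2$. The number of types is at most
$$M=(4/\eta+2)^{(16/\eta)^d}.$$
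If $f$ and $f'$ have the same type, then $f-f(a)$ and $f'-f'(a)$ differ by at most $\eta s$ on $B(a,s)$.

For each type $\tau$ of positive probability, let $e_\tau=\mathbb E[f-f(a)\mid f\text{ has type }\tau]$. If $f_j$ has type $\tau$, define
$$f_j^{a,s}=f_j(a)+e_\tau.$$
This function is 1-Lipschitz, and it is within $\eta s$ of $f_j$ on $B(a,s)$.

Let $\pi$ be the distribution of the type of $f$, and let $\hat\pi$ be the empirical distribution of types in the sample. Then
$$\frac1m\sum_jf_j^{a,s}-h=\text{constant}+\sum_\tau(\hat\pi_\tau-\pi_\tau)e_\tau. \tag{5}$$
This function is $\|\hat\pi-\pi\|_1$-Lipschitz on all pairs of points, including pairs much closer than $s$.

*Good points.* Let $G$ consist of the points $a$ at which $\|\hat\pi-\pi\|_1\le\epsilon$ for every scale. Fixing one sample changes $\hat\pi$ by at most $2/m$ in $\ell_1$. Hoeffding's inequality, with a union bound over scales and sets of types, gives for each $a$ and $j$
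$$\Pr[a\notin G\mid f_j]\le L\,2^Me^{-\Omega(\epsilon^2m)}\le\epsilon. \tag{6}$$

*The repair.* If $G$ is empty, set $g_j=h$. Otherwise, glue $f_j$ and the functions $f_j^{a,s}$ into $\tilde f_j$. By Lemma 3.2, $\tilde f_j$ is $(1+\epsilon)$-Lipschitz.

Let $H=\frac1m\sum_j\tilde f_j-h$. The gluing weights sum to one and do not depend on $j$. Hence $H$ is itself obtained by gluing $\frac1m\sum_jf_j-h$ and the functions (5). By Lemma 3.2 with $K=\epsilon$, it is $2\epsilon$-Lipschitz.

Set $g_j=\tilde f_j-H$. Then (R1) holds, and $g_j$ is $(1+3\epsilon)$-Lipschitz. The error $|g_j[u,v]-f_j[u,v]|$ is at most $2\epsilon\rho(u,v)$ when $u,v\in G$, and is always at most $5\rho(u,v)$. Thus (6) gives (R3). ◀

### 3.3 Proof of Theorem 3.1: Removing the aspect ratio

We repair the sample separately on overlapping windows of scales, and average the results.

**Smoothing operators.** Choose nested $2^k$-nets $N_k\supseteq N_{k+1}$ of $X$, for $k\in\mathbb Z$. Let $\rho_k$ be the shortest-path pseudometric obtained after setting all distances of at most $2^k/n$ to zero. A simple path has fewer than $n$ edges, so $\rho-2^k\le\rho_k\le\rho$.

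At a point $z$, give each $y\in N_k$ the weight $\max\{0,2-2^{-k}\rho_k(y,z)\}$. These weights sum to at least one. Normalize them to a distribution $\theta_{k,z}$, and define $S_kv(z)=\mathbb E_{y\sim\theta_{k,z}}v(y)$. The construction and the packing bound give three properties.

- (S1) $\theta_{k,z}$ is supported within distance $3\cdot2^k$ of $z$.
- (S2) $\theta_{k,z}=\theta_{k,z'}$ whenever $\rho(z,z')\le2^k/n$.
- (S3) $\|\theta_{k,z}-\theta_{k,z'}\|_1\le2^{O(d)}\rho(z,z')/2^k$.

**Windows.** Let $b=\lceil\log_2(n/\epsilon)\rceil$ and $B=\lceil C_d\,b/\epsilon\rceil$, where $C_d=2^{O(d)}$ is sufficiently large. A *$k$-cluster* is a connected component of the graph that joins points at distance at most $2^{k+B+b}$. Its intersection with $N_k$ has aspect ratio at most $n2^{B+b}$ and doubling dimension at most $2d$.

Since $\log B=O(\log\log n+d+\log(1/\epsilon))$, Lemma 3.3 applies to each such intersection. We apply it to all of them, always using the same sample, and obtain functions $g_j^k$ on $N_k$. The differences $v_j^k=g_j^k-h$ sum to zero over $j$, and each is $O(1)$-Lipschitz within a $k$-cluster. Define
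$$D_j^k=S_kv_j^k-S_{k+B}v_j^k,\qquad g_j=h+\frac1B\sum_{k\in\mathbb Z}D_j^k.$$
All net points used to evaluate $D_j^k(z)$ lie in the $k$-cluster of $z$, so (S1) gives $|D_j^k(z)|=O(2^{k+B})$. Moreover, $D_j^k=0$ once $N_k$ is a single point. The series therefore converges, and (R1) holds.

**Increments.** Fix $z,z'$ at distance $\lambda\in[2^\kappa,2^{\kappa+1})$. We split the indices $k$ into four groups.

1. If $k\ge\kappa+b$, then $D_j^k[z,z']=0$ by (S2).

2. The indices with $k+B\le\kappa-b$ contribute $O(2^{\kappa-b})=O(\epsilon\lambda)$ in total. For all other indices, $z$ and $z'$ lie in the same $k$-cluster.

3. Call $k$ *central* if $k\le\kappa-b$ and $k+B\ge\kappa+b$. There are $B-2b+1$ central indices. For these, (S2) shows that $S_{k+B}$ contributes no increment. By (S1),
$$h[z,z']+D_j^k[z,z']=\mathbb E_{y\sim\theta_{k,z},\,y'\sim\theta_{k,z'}}\,g_j^k[y,y']\pm O(\epsilon\lambda), \tag{7}$$
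and the points $y,y'$ are within $3\epsilon\lambda$ of $z,z'$, respectively.

4. Fewer than $4b$ indices remain, and each satisfies $|D_j^k[z,z']|\le2^{O(d)}\lambda$. To see this, consider $S_iv_j^k$ for $i\in\{k,k+B\}$. If $\lambda\ge2^i$, use (S1). Otherwise use (S3), and the fact that $v_j^k$ varies by $O(2^i)$ on the union of the two supports.

By the choice of $B$, the increment $g_j[z,z']$ equals the average of (7) over central indices, up to $O(\epsilon\lambda)$. Each $g_j^k$ satisfies (R2) and (R3) on the pairs $y,y'$ in (7), and the distributions $\theta$ do not depend on the sample. Also $f_j[y,y']=f_j[z,z']\pm6\epsilon\lambda$. Hence $g_j$ satisfies (R2) and (R3) with $\gamma=O(\epsilon)$. ◀

## 4 Simulating an arbitrary ground metric

In this section we prove Theorem 1.4. We obtain the norm bound $(1+\delta)^2$, which suffices after replacing $\delta$ by $\delta/3$. Denote the metric on $Y$ by $\rho_Y$.

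### 4.1 Construction of the doubling metric

▶ **Lemma 4.1.** *There are an integer $\ell=O(N^3A/\delta)$ and curves $\gamma_a:\mathbb R\to\mathbb R^2$, for $a\in Y$, with the following properties. They are $\delta$-Lipschitz and $\ell$-periodic, and they lie in a common set of diameter at most $NA$. For all distinct $a,b$ and all $x$,*
$$\|\gamma_a(x)-\gamma_b(x)\|_2\ge\rho_Y(a,b),$$
*with equality at some integer $x=x_{ab}$.*

**Proof.** Give the points of $Y$ the resting positions $(A,0),(2A,0),\dots,(NA,0)$. Process the pairs $\{a,b\}$ one at a time. While all other points rest, $a$ rises to height $A$, travels horizontally until it is above $b$, descends to height $\rho_Y(a,b)$, and retraces its route. It stays at distance at least $\rho_Y(a,b)$ from $b$, and at least $A$ from all other points. Allot $\lceil(N+2)A/\delta\rceil$ time units to each direction of each trip, and repeat the schedule periodically. ◀

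Set
$$K=\lceil4NA/\delta\rceil,\qquad T=\lceil2N\ell^2/\delta^2\rceil,\qquad s_t=K^t\ \ (1\le t\le T),\qquad\Lambda=\ell s_T.$$
Let $X=\{0,\dots,\Lambda-1\}\times Y^T$, so that $\log|X|\le(NA/\delta)^{O(1)}$. The *level-$t$ position* of $(x,w)\in X$ is the planar point $s_t\gamma_{w_t}(x/s_t)$. Define
$$\rho\big((x,w),(x',w')\big)=\max\Big\{|x-x'|,\ \max_t\ s_t\big\|\gamma_{w_t}(x/s_t)-\gamma_{w'_t}(x'/s_t)\big\|_2\Big\}.$$
The points with a fixed $w$ form a *wire*. Lemma 4.1 gives the following facts.

- (W1) The distance between $(x,w)$ and $(x',w)$ is $|x-x'|$.
- (W2) Suppose $w,w'$ differ only in coordinate $t$, where their values are $a,b$. If $x\equiv s_tx_{ab}\pmod{\ell s_t}$, then the distance between $(x,w)$ and $(x,w')$ is $s_t\rho_Y(a,b)$.
- (W3) For every $t$, the distance between $(x,w)$ and $(x',w')$ is at least $s_t\rho_Y(w_t,w'_t)/(1+\delta)$.

For (W3), note that the level-$t$ positions are at distance at least $s_t\rho_Y(w_t,w'_t)-\delta|x-x'|$.

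▶ **Lemma 4.2.** *$X$ has doubling dimension at most $8$.*

**Proof.** Consider a ball of radius $r>0$. Call a level $t$ *coarse* if $s_t>2r$, and *fine* if $s_tNA\le r/2$. Since $K\ge4NA$, at most one level is neither.

At a fine level, any two positions are within $r/2$. At a coarse level, (W3) shows that $w_t$ is constant on the ball, so two positions differ by at most $\delta|x-x'|$.

Partition the range of $x$ in the ball into 4 intervals of length $r/2$. If there is a remaining level, partition the positions at that level using 36 squares of side $r/3$. This splits the ball into at most $144\le2^8$ sets, each of diameter at most $r/2$. ◀

### 4.2 Proof of Theorem 1.4: The two maps

For $\xi\in\mathcal F(X)$, let $\xi_t\in\mathcal F(Y)$ be its marginal on the coordinate $w_t$. Define
$$\Pi\xi=\sum_{t=1}^Ts_t\xi_t,\qquad(\Phi\zeta)(x,w)=\frac1{T\Lambda N^{T-1}}\sum_{t=1}^T\frac{\zeta(w_t)}{s_t}.$$
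Every $\zeta\in\mathcal F(Y)$ has total mass zero, so only the $t$-th summand contributes to the $t$-th marginal of $\Phi\zeta$. That marginal is $\zeta/(Ts_t)$, and hence $\Pi\Phi\zeta=\zeta$.

By (1), it suffices to bound each map on differences of two unit masses.

**The norm of $\Pi$.** Take $z=(x,w)$ and $z'=(x',w')$. If $w=w'$, then $\Pi(\delta_z-\delta_{z'})=0$. Otherwise let $t$ be the largest level at which $w$ and $w'$ differ. By (W3),
$$\|\Pi(\delta_z-\delta_{z'})\|\le s_t\rho_Y(w_t,w'_t)+\frac{As_t}{K-1}\le(1+\delta)^2\rho(z,z').$$

**The norm of $\Phi$.** Let $\zeta=\delta_a-\delta_b$. We first move the mass along the wires to the meeting places of $a$ and $b$. Define $e_t(x)=\ell s_t$ if $x\equiv s_tx_{ab}\pmod{\ell s_t}$, and $e_t(x)=0$ otherwise. This function has average one over each period, and its period divides $\Lambda$. Let
$$\Psi(x,w)=\frac1{T\Lambda N^{T-1}}\sum_{t=1}^T\frac{e_t(x)\zeta(w_t)}{s_t}.$$
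The $t$-th summand consists of total mass $1/(Ts_t)$ to be moved across pairs of points as in (W2). Therefore
$$\|\Psi\|\le\sum_t\frac{s_t\rho_Y(a,b)}{Ts_t}=\rho_Y(a,b). \tag{8}$$

The measure $\Phi\zeta-\Psi$ has total mass zero on every wire. By (W1), it can be transported within a wire at a cost equal to the sum of the absolute values of its prefix sums. Put
$$\beta_t(x)=\frac1{s_t}\sum_{x'=0}^x(1-e_t(x')),\qquad\text{so that }|\beta_t(x)|\le\ell.$$
Summing over the wires, and taking $w$ uniform in $Y^T$, we get
$$\|\Phi\zeta-\Psi\|\le\frac N{T\Lambda}\sum_x\mathbb E_w\Big|\sum_t\beta_t(x)\zeta(w_t)\Big|.$$
The variables $\zeta(w_t)$ are independent, with mean zero and variance $2/N$. By Cauchy–Schwarz,
$$\|\Phi\zeta-\Psi\|\le\frac NT\cdot\ell\sqrt{\frac{2T}N}=\ell\sqrt{\frac{2N}T}\le\delta. \tag{9}$$
Since $\rho_Y(a,b)\ge1$, inequalities (8) and (9) give $\|\Phi\zeta\|\le(1+\delta)\rho_Y(a,b)$. ◀

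### 4.3 Proof of Corollary 1.5

Fix $o\in Y$, and let $\upsilon$ be the uniform distribution on $X$. For small enough $c>0$, the affine map
$$J(\nu)=\upsilon+c\,\Phi(\nu-\delta_o) \tag{10}$$
sends $\mathcal P(Y)$ into $\mathcal P(X)$. By Theorem 1.4, it multiplies each distance by a factor between $c/(1+\delta)$ and $c(1+\delta)$. Its restriction to unit masses embeds $Y$.

Let $X_1,X_2,\dots$ be the spaces obtained for all finite metrics with rational distances and all rational $\delta\in(0,1)$. Scale $X_i$ to have diameter at most $2^{-i}$. Let $X_\infty$ be their disjoint union together with one additional point $*$. Place every point of $X_i$ at distance $2^{-i}$ from $*$ and from every point of $X_j$ with $j>i$. This is a compact metric space.

A ball of radius $r>0$ either lies within one $X_i$, or equals $\{*\}\cup\bigcup_{j\ge i}X_j$ for some $i$ with $2^{-i}\le r$. In the second case, $2^8$ balls of radius $r/2$ cover $X_i$, and one more covers the rest. So the doubling dimension is at most 9. Finally, every finite metric can be approximated arbitrarily well by one with rational distances. ◀

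## 5 Lower bounds

We first construct a hard instance over a general metric, and then transfer it by Theorem 1.4. The map $\Pi$ need not preserve positivity, so the instance must be hard even for signed centers.

▶ **Lemma 5.1.** *Let $\epsilon<1/40$ and $m\ge m_0(\epsilon)$. There is a metric $Y$ with distances in $[1,3]$ and $\log|Y|=O(\epsilon^2m)$, containing points $a_1,\dots,a_M$, such that:*

(a) *Every signed measure $\nu$ of mass one satisfies $\frac1M\sum_j\|\delta_{a_j}-\nu\|\ge2-5\epsilon$.*

(b) *Every $m$ of the measures $\delta_{a_j}$ lie within distance $2-20\epsilon$ of a common $\nu\in\mathcal P(Y)$.*

**Proof.** Set $\beta=40\epsilon$, $M=m^2$ and $q=\lceil32me^{\beta^2m}/\beta^2\rceil$. Let $\mathcal H$ be a list of independent uniform vectors in $\{\pm1\}^M$, arranged in $M+2$ blocks of size $q$. We claim that with positive probability:

- (i) Every $\sigma\in\mathcal H$ satisfies $|\frac1M\sum_j\sigma_j|\le\epsilon$.
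- (ii) For every set $S$ of $m$ coordinates, some convex combination of $\mathcal H$ is at least $\beta/2$ on all of $S$.

By Hoeffding's inequality, (i) fails with probability at most $2|\mathcal H|e^{-\epsilon^2M/2}$, which is below $1/4$ for large $m$.

For (ii), fix $S$ and let $L(\sigma)=\prod_{j\in S}(1+\beta\sigma_j)>0$. For $j\in S$, the variable $L(\sigma)(\sigma_j-\beta/2)$ has mean $\beta/2$ and variance at most $4e^{\beta^2m}$. By Chebyshev's inequality, with probability at least $1/2$ its sum over a given block is positive for all $j\in S$. In that event, weights proportional to $L$ on the block give the required combination. Hence (ii) fails with probability at most $2^M2^{-M-2}=1/4$.

Fix a list with both properties, and let $Y$ consist of its entries and of $a_1,\dots,a_M$. Set $\rho_Y(a_j,\sigma)=2-\sigma_j$, and let all other nonzero distances be 2. Two consecutive edges of length 1 join points at distance at most 2, so the triangle inequality holds. Also $\log|Y|=O(\epsilon^2m)$ for large $m$. Part (b) follows by viewing the convex combination in (ii) as a distribution on $\mathcal H$.

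For (a), let $f_j=2-\rho_Y(a_j,\cdot)$ and $\bar f=\frac1M\sum_jf_j$. We have $\bar f(a_j)=2/M\le\epsilon$, and by (i) also $|\bar f(\sigma)|\le\epsilon$. Thus $\bar f$ is $2\epsilon$-Lipschitz. The functions $f_j-\bar f$ sum to zero, so
$$\frac{1+2\epsilon}M\sum_j\|\delta_{a_j}-\nu\|\ge\frac1M\sum_j\langle f_j-\bar f,\delta_{a_j}-\nu\rangle=2-\frac2M\ge2-\epsilon.$$
This implies (a). ◀

Taking $m$ to be a small constant times $\epsilon^{-2}\log n$ completes the proof of Proposition 1.3.

**Proof of Theorem 1.2(b).** Apply Theorem 1.4 with $\delta=\epsilon$ to the metric of Lemma 5.1. Let $P$ consist of the distributions $p_j=J(\delta_{a_j})$, with $J$ as in (10). Mapping the centers in Lemma 5.1(b) by $J$ shows that every $Q\subseteq P$ of size at most $m$ has
$$\operatorname{opt}(Q)\le c(1+\epsilon)(2-20\epsilon)\le c(2-18\epsilon).$$
Given any center $\mu\in\mathcal P(X)$, let $\nu=\delta_o+\Pi(\mu-\upsilon)/c$. This is a signed measure of mass one, and $\Pi(p_j-\mu)=c(\delta_{a_j}-\nu)$. By Lemma 5.1(a),
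$$\operatorname{opt}(P)\ge\frac{c(2-5\epsilon)}{1+\epsilon}\ge c(2-7\epsilon)>(1+\epsilon)\operatorname{opt}(Q).$$
Finally, $\log\log|X|=O(\log(|Y|/\epsilon))=O(\epsilon^2m)$ for large $m$. We can therefore take $m=\Omega(\epsilon^{-2}\log\log n)$ while keeping $|X|\le n$. ◀

Lemma 5.1(a) bounds the average distance, so the same instance is hard for 1-median. With Remark 2.3, this shows that $\Theta(\epsilon^{-2}\log\log n)$ is also the worst-case sample size needed for the expected empirical 1-median cost to be within factor $1+\epsilon$ of the true cost. This holds for fixed $d\ge8$, $\epsilon<1/40$ and $n\ge n_0(\epsilon,d)$.

## 6 Consequences for fixed-dimensional spaces

### 6.1 Sparse distributions in $\mathbb R^d$

▶ **Corollary 6.1.** *Let $P$ be a finite set of distributions on a $d$-dimensional normed space, each with at most $n$ atoms, and allow every distribution on the space as a center. Then $P$ has an $\epsilon$-coreset of size $O(\epsilon^{-2}\log\log n)+C(\epsilon,d)$.*

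**Proof.** Any center for $m$ inputs can be replaced by one with $O(mn)$ atoms at no greater cost. Indeed, combine the $m$ transport plans into a joint distribution. Then apply Carathéodory's theorem to preserve the at most $mn$ input probabilities and the $m$ expected distances.

Let $N=|P|$. Form $X$ from the atoms of all inputs, and from the atoms of a sparse $(1+\epsilon)$-approximate center for each subset of at most $m$ inputs. This set has doubling dimension $O(d)$ and size $(Nn)^{O(m)}$. An $\epsilon$-coreset of size at most $m$ for centers on $X$ is a $3\epsilon$-coreset for unrestricted centers. After rescaling $\epsilon$, Theorem 1.2(a) therefore gives an $\epsilon$-coreset of size
$$m=O(\epsilon^{-2}\log\log(Nn))+\exp\big((2^d/\epsilon)^{O(d)}\big). \tag{11}$$

To eliminate $N$, apply (11) repeatedly while $N>\max\{n,N_0\}$, with accuracy $(\log\log N)^{-\alpha}$ for a small $\alpha=\alpha(d)>0$. Each step leaves at most $\log N$ inputs, so the sum of the accuracies is at most $\epsilon/4$ when $N_0=N_0(\epsilon,d)$ is large. One final application with accuracy $\epsilon/4$ proves the claim. ◀

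### 6.2 The planar earthmover norm

If signed centers are allowed, then 1-center is the Minimum Enclosing Polytope problem of [9] for the unit ball of the earthmover norm. In the plane, the additive term in (2) then becomes polynomial in $1/\epsilon$.

▶ **Proposition 6.2.** *Let $X=\{1,\dots,\Delta\}^2$, $\Delta\ge4$, with the $\ell_1$ metric, and allow all signed measures of mass one as centers. Every instance has an $\epsilon$-coreset of size $O(\epsilon^{-2}(\log\log\Delta+\log(1/\epsilon)))$.*

**Proof.** Inequality (3) now forces $h$ to be constant. We repeat the proof of Lemma 3.3, with $\eta=\Theta(\epsilon)$ and different local approximations. Extend functions to $\mathbb Z^2$ by mapping each point to its nearest point of $X$. Let $f_j^{a,s}(z)$ be the average of $f_j$ over $z+\{-b,\dots,b\}^2$, where $b=\lfloor\eta s/2\rfloor$. This function is 1-Lipschitz and within $\eta s$ of $f_j$.

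The increment of $\frac1m\sum_jf_j^{a,s}$ on a grid edge is an average of independent mean-zero variables in $[-1,1]$. Translating the edge by distance $\lambda$ changes this increment by $O(\lambda/(\eta s))$. Hence it suffices to bound the increments by $\epsilon/2$ on $O((\epsilon\eta)^{-2})$ edges, in order for the average to be $\epsilon$-Lipschitz on $a+[-s,s]^2$.

Let $G$ consist of the points $a$ for which these bounds hold at every scale. Hoeffding's inequality gives $\Pr[a\notin G\mid f_j]\le\epsilon$ at the stated sample size. The rest of the repair is unchanged, and Remark 2.3 applies. ◀

### 6.3 Copies of $\ell_\infty^k$

Bourgain's question is equivalent to asking whether planar earthmover norms contain $\ell_\infty^k$ with bounded distortion for all $k$. Our coresets show that a copy of small distortion requires a ground set that is doubly exponential in $k$.

▶ **Corollary 6.3.** *Let $X$ have at most $n$ points and doubling dimension at most $d$. If $\ell_\infty^k$ embeds linearly into $\mathcal F(X)$ with distortion at most $3/2$, then $k\le O(\log\log n)+C(d)$.*

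**Proof.** In $\ell_\infty^k$, take the standard basis as the input, and restrict the center to the convex set $\{c:\sum_ic_i\le k/10\}$. The optimal radius is at least $9/10$. Any $k/5$ or fewer inputs have radius at most $1/2$, using half their sum as the center.

Embed this instance, and translate it by a unit mass. The ratio between the two radii remains at least $6/5$, so every $0.1$-coreset has more than $k/5$ points. Theorem 3.1 and Remark 2.3 now give the bound. ◀
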